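# The Computational Cost of Selecting Varying Coefficient Models with Hierarchical Structure

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how long it takes to select a varying coefficient model with $s$ active covariates out of $d$, where $s$ is fixed and $d\to\infty$, without restricted eigenvalue or incoherence conditions. We assume bounded covariates, Lipschitz coefficients, sub-Gaussian errors, a fixed identifiability margin, and conditional second moments that dominate a multiple of the unconditional ones. Exhaustive search then takes time about $d^s$. Suppose that every active covariate has a main effect, and that the main effects range over a function space of dimension $r>s$. For arbitrary pairwise interactions and almost every choice of main effects, we recover the model from $O(\log d)$ observations in time $O(d^{\max\{2,\,s/(r-s)\}+\tau})$, for any $\tau>0$. Under the randomized strong exponential time hypothesis, this exponent is asymptotically exact on a set of models of positive measure, as $r-s\to\infty$ with $r\le 3s/2$. For $r\le s$, the exponent is of order $s$ for almost every model with all pairwise interactions and all coefficients in that space.

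**Keywords:** varying coefficient model; hierarchical structure; variable selection; collinearity; fine-grained complexity

## 1. Introduction

The varying coefficient (VC) model [1] with pairwise interactions has the form

$$Y=\sum_{j=1}^d X_j\beta_j(U)+\sum_{1\le j<k\le d}X_jX_k\phi_{jk}(U)+\varepsilon. \tag{1}$$

It has hierarchical structure if $\phi_{jk}\ne0$ implies $\beta_j\neq0$ and $\beta_k\ne0$. Li, Li and Feng [2] adapted the kernel Lasso of Wang and Xia [3] to this model. They studied its oracle property for fixed $d$ and left diverging $d$ open.

For large $d$, the main obstacle is computation. A search over all sets of $s$ covariates needs only identifiability and $O(\log d)$ observations, but it takes time about $d^s$. Guarantees for faster methods restrict the correlations among the covariates. See Klopp and Pensky [4] and Cheng et al. [5] for VC models, and She et al. [6] for hierarchical penalties. The minimax estimator of Ye and Yang [7] searches over all models. For constant coefficients there is good evidence that some restriction is unavoidable: Natarajan [8] proved NP-hardness, and Gupte and Vaikuntanathan [9] showed conditionally that exhaustive search is essentially optimal. Kelner et al. [10] treat certain structured forms of collinearity.

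Variation of the coefficients can help. Let $r$ be the dimension of a space containing the coefficient functions, such as a spline space or the span of a few common factors [11]. Without interactions, $s$ linearly independent coefficient functions make the functions $x\mapsto\sum_jx_j\beta_j(u)$ span the active covariates. Testing membership in this span is the MUSIC principle of joint sparse recovery [12,13]. With interactions, $x_j$ belongs to the corresponding span only if $\beta_j$ is not a combination of the other coefficient functions. For generic coefficients with all pairs present, this requires $r\ge s(s+1)/2$. The guarantees under rank deficiency in [13] return to restricted isometry conditions.

We show that under hierarchy the cost depends on the excess of $r$ over the number of *main effects*. Our results hold for fixed $s$ under Conditions C1–C4 of Section 3, which allow the inactive covariates to be arbitrarily collinear with each other.

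- We give a selection procedure whose running time is controlled by the level sets of the map from the active covariates to the regression curve in $u$, provided these sets are finite (Theorem 1).
- For $r>s$, almost all main effects, and arbitrary interactions of order at most $m$, its exponent is at most $\max\{m,s/(r-s)\}$ (Theorem 2). Thus $r\geq 3s/2$ gives nearly quadratic time in model (1).
- Under the exponential time hypotheses, no procedure does substantially better (Theorem 3). In particular, if $s\to\infty$ and $r/s\to1+\Delta$ with $0<\Delta\le1/2$, the strong hypothesis implies that the optimal exponent tends to $1/\Delta$ on a set of models of positive measure. For almost every model with coefficients in the $r$-dimensional space, it is asymptotically between $1/(2\Delta)$ and $1/\Delta$.

Several tools come from elsewhere. The bound on the size of a generic level set, and the idea of its proof, are due to Mather [14]; see also [15]. The analysis of the search tree resembles that of optimal database joins [16]. It uses entropy duality [17] and a version of the relation between entropy and species counts [18]. The pilot bound is a persistence argument [19]. The reduction uses splitting into lists [20] and coded equality checks [21]. Nonsingular bilinear maps were linked to quadratic measurements by Wang and Xu [22].

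Section 2 describes the procedure, Section 3 states the results, Section 4 gives examples, and Section 5 concludes. All proofs are in Appendix A.

## 2. Modeling and Estimation

Fix $m\ge2$ and write $x^a=\prod_{j\in a}x_j$ for a set of indices $a$. A *VC polynomial* is a function $g(x,u)=\sum_{|a|\le m}g_a(u)x^a$ with $g_a\in L^2[0,1]$. Its *terms* are the sets $a$ with $g_a\ne0$. The norm of $L^2[0,1]$ is denoted by $\|\cdot\|$.

We observe independent copies of $(Y,X,U)\in\mathbb R\times\mathbb R^d\times[0,1]$ with

$$Y=f(X_{j_1},\dots,X_{j_s},U)+\varepsilon,\qquad f(x,u)=\sum_{a\subseteq\{1,\dots,s\},\,|a|\le m}\alpha_a(u)x^a. \tag{2}$$

Each of the $s$ variables occurs in some term of $f$. The number $s$ is known, while $f$ and $\mathcal M=\{j_1,\dots,j_s\}$ are unknown. Let $f^\circ$ be the regression function viewed as a VC polynomial in all $d$ variables, and let $\mathcal S$ be its set of terms.

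Each point $x\in\mathbb R^s$ determines a curve $F(x)=f(x,\cdot)$. A *level set* is a set of the form $\{x:F(x)=y\}$. For a finite set $A$ of $s$-tuples, let $A_j$ be the set of their $j$th coordinates. For $\theta>0$, call $f$ **$\theta$-regular** if every level set is finite and each of its nonempty subsets $A$ satisfies

$$|A|-1\le\theta\sum_{j=1}^s\big(|A_j|-1\big). \tag{3}$$

The curve of an observation can be estimated despite collinearity, because this is a prediction problem. It determines the values of the active covariates up to finitely many possibilities, and we branch over these. Inequality (3) ensures that branching shortens the lists of candidates quickly enough.

Let $b$ be the constant in Conditions C1–C3 below. The procedure uses positive constants $\eta,\zeta,\lambda$, an integer $N$, and a tolerance $\delta$ that is a power of $1/2$.

A *chart* is a finite family of boxes $J_1\times\dots\times J_s$ with three properties:

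- each side is an interval $[l,l')\subset[-2b,2b]$ of length at most $\eta$, with $l,l'\in\delta\mathbb Z$;
- the $j$th sides of any two boxes are equal or disjoint;
- every nonempty subfamily satisfies (3), where a box is regarded as the tuple of its sides.

The number of charts is finite and does not depend on $d$.

Let $\mathcal K$ be the set of VC polynomials in $d$ variables whose coefficients are constant on each of $N$ equal subintervals of $[0,1]$ and satisfy $\sum_a\|g_a\|_\infty\le b$. Let $\mathcal G$ be the finite set of such polynomials in $s$ variables whose coefficients take values in $N^{-1}\mathbb Z$. We use $n_1+t$ observations, and put

$$\mathrm{RSS}(g)=\frac1{n_1}\sum_{i=1}^{n_1}\{Y_i-g(X_i,U_i)\}^2 .$$

The procedure has four steps.

**(1) Pilot fit.** Run $N$ Frank–Wolfe iterations [23] for the group Lasso problem $\min_{g\in\mathcal K}\mathrm{RSS}(g)$, and call the result $\hat f$. For each of the other $t$ observations, set $\hat y_i=\hat f(X_i,\cdot)$.

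**(2) Charts.** For each $G\in\mathcal G$ and each of these $t$ observations, choose a chart, if there is one, whose boxes cover

$$Z_i(G)=\{x\in[-b,b]^s:\|G(x,\cdot)-\hat y_i\|\le2\delta\}.$$

**(3) Search.** Take each $G\in\mathcal G$ and each set $I$ that omits at most $\zeta t$ of the $t$ observations and contains only observations with a chart for $G$. Grow a tree whose nodes are $s$-tuples of lists, starting from $L_1=\dots=L_s=\{1,\dots,d\}$. The tree has one level for each $i\in I$. At that level, a node receives one child for each box $J_1\times\dots\times J_s$ of the chart of $i$, with lists

$$L_j'=\{k\in L_j:X_{ik}\in J_j\}.$$

Children with an empty list are discarded. At the last level, record $L_1\cup\dots\cup L_s$ whenever it has exactly $s$ elements.

**(4) Selection.** Among all $g$ obtained by placing a member of $\mathcal G$ on a recorded set, minimize $\mathrm{RSS}(g)+\lambda\cdot(\text{number of terms of }g)$. Let $\widehat{\mathcal S}$ be the set of terms of the minimizer.

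The coefficient functions are then refitted on $\widehat{\mathcal S}$, for example by kernel least squares.

## 3. Theoretical Properties

We impose the following conditions, with constants $b\ge1$ and $0<\kappa\le1$ that do not depend on $d$. Let $W=(X^a)_{|a|\le m}$.

**C1.** $|X_j|\le b$ for all $j$, and $\mathrm E(e^{w\varepsilon}\mid X,U)\le e^{b^2w^2/2}$ for all real $w$.

**C2.** The $\alpha_a$ are Lipschitz, and $\sum_a\{\|\alpha_a\|_\infty+\mathrm{Lip}(\alpha_a)\}\le b$.

**C3.** $U$ has a density $p_U$, and $p_U(u)\,\mathrm E(WW^\top\mid U=u)\succeq b^{-1}\mathrm E(WW^\top)$ for almost every $u\in[0,1]$.

**C4.** $\mathrm E\{g(X,U)-f^\circ(X,U)\}^2\ge\kappa$ for every VC polynomial $g$ that involves at most $s$ covariates and omits a term of $\mathcal S$.

Condition C3 holds for every law of $X$ if the conditional density of $U$ given $X$ is at least $1/b$. The matrix $\mathrm E(WW^\top)$ may be singular. Condition C4 is the usual identifiability condition for exhaustive search.

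**Theorem 1.** *Fix $s,m,b,\kappa$ and $\tau>0$, and let $f$ be $\theta$-regular. There is $\delta_0=\delta_0(f,b,\kappa)>0$ with the following property. For each tolerance $\delta\le\delta_0$, the other tuning parameters can be chosen, without knowledge of $f$, so that:*

*(1) the procedure uses $O(\log d)$ observations and time $O(d^{\max\{m,s\theta\}+\tau})$;*

*(2) $P(\widehat{\mathcal S}=\mathcal S)\to1$ as $d\to\infty$, uniformly over the distributions satisfying (2) and C1–C4.*

Hence the refitted estimator equals the oracle estimator with probability tending to one. The next theorem shows that generic main effects make any interaction structure regular.

**Theorem 2.** *Let $H\subset L^2[0,1]$ have dimension $r>s$, and let $f_0$ be any VC polynomial in $s$ variables. For Lebesgue almost every $(\beta_1,\dots,\beta_s)\in H^s$, the function*

$$f(x,u)=f_0(x,u)+\sum_{j=1}^s\beta_j(u)x_j$$

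*is $1/(r-s)$-regular. Under C1–C4 it can therefore be selected in time $O(d^{\max\{m,\,s/(r-s)\}+\tau})$.*

To state lower bounds, we consider arbitrary randomized procedures. Given $d$, a procedure requests $n=d^{o(1)}$ observations, with each entry truncated to $o(\log d)$ binary digits. The **selection exponent** $\rho(f)$ is the infimum of the $\rho\ge1$ for which the following holds. For all $b$ and $\kappa$, some procedure runs in time $O(d^\rho)$ and, for large $d$, returns $\mathcal M$ with probability at least $2/3$ under every distribution satisfying (2) and C1–C4. The procedure may depend on $f$.

Theorem 1 gives $\rho(f)\le\max\{m,s\theta\}$. Applying Step (4) to all sets of $s$ covariates gives $\rho(f)\le s$.

We use two standard hypotheses [24], both for bounded-error randomized algorithms and formulas in $p$ variables. The exponential time hypothesis (ETH) states that, for some $\gamma'>0$, 3-SAT cannot be solved in time $O(2^{\gamma'p})$. The strong hypothesis (SETH) states that for every $\tau>0$ there is a $k$ such that $k$-SAT cannot be solved in time $O(2^{(1-\tau)p})$.

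Let $H$ be spanned by $r\geq1$ linearly independent Lipschitz functions that are computable in polynomial time, such as polynomials or splines with rational coefficients and knots. Let $\mathcal F$ be the Euclidean space of all models

$$f(x,u)=\sum_{j=1}^s\beta_j(u)x_j+\sum_{1\le j<k\le s}\phi_{jk}(u)x_jx_k,\qquad\beta_j,\phi_{jk}\in H.$$

**Theorem 3.** *Consider any of the following cases, and suppose that $c\le s$.*

*(i) $c=\max\{3,r-s+1\}$, and $f$ is almost any model in a certain nonempty open subset of $\mathcal F$. When $r\le s$, this subset is all of $\mathcal F$.*

*(ii) $r>s$, $\binom rs$ is odd, $c=r-s+3$, and $f$ is almost any model in $\mathcal F$.*

*(iii) $r>s$, $c=2(r-s+\lfloor\log_2r\rfloor)+3$, and $f$ is almost any model in $\mathcal F$.*

*Then:*

*(1) under ETH, $\rho(f)\ge\gamma s/c$ for an absolute constant $\gamma>0$;*

*(2) under SETH, for every $\tau>0$ there is $c_0(\tau)$ such that $\rho(f)\ge(1-\tau)s/c$ whenever $c\ge c_0(\tau)$.*

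*These bounds hold even if $U$ is uniform, $\varepsilon$ is standard normal, and $X,U,\varepsilon$ are independent.*

Combining the upper and lower bounds determines the exponent.

**Corollary 1.** *Let $m=2$, $s\ge3$ and $r\le3s/2$. For almost every model in the open set of case (i), ETH implies that $\rho(f)$ is within absolute constant factors of $s/\max\{1,r-s\}$. For the same models, SETH implies*

$$\rho(f)=\{1+o(1)\}\,\frac{s}{r-s}\qquad\text{as } r-s\to\infty. \tag{4}$$

*Under SETH, (4) holds for almost every $f\in\mathcal F$ when $\binom rs$ is odd. Without the parity condition, it holds for almost every $f\in\mathcal F$ up to a factor of two, provided $(r-s)/\log r\to\infty$.*

## 4. Examples

Our procedure has very large constants and is meant to determine the exponent, so we report no simulations. Three models illustrate the theory, with $m=2$.

**Model 1.** The first simulation model of [2] is

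$$f(x,u)=\sin(\pi u)x_1+0.5e^ux_2+u^3x_3+\cos(\pi u)x_2x_3 .$$

Its four coefficient functions are linearly independent, so every level set has at most one point. Theorem 1 gives $\rho(f)\le2$.

**Model 2.** Take $s=20$, with all 190 interactions and generic coefficients from a spline space of dimension $r$. The span argument of Section 1 needs $r\ge210$. Theorem 2 applies much earlier.

**Table 1.** Upper bounds on $\rho(f)$ for Model 2.

| $r$ | $\le21$ | 22 | 24 | 25 | $\ge30$ |
|---|---|---|---|---|---|
| Bound | 20 | 10 | 5 | 4 | 2 |

**Model 3.** Let $H$ contain the constants, take any $\beta\in H$, and put

$$f(x,u)=\beta(u)x_1+x_1(x_2+\dots+x_s),\qquad s\ge3.$$

Here $x_2,\dots,x_s$ have no main effects. We show at the end of Appendix A that $\rho(f)\ge\gamma(s-1)/2$ under ETH, however large $r$ is. Weak hierarchy, which requires only one main effect per interaction, is therefore not enough.

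## 5. Conclusions and Future Works

Under C1–C4, generic variation of the main effects can replace incoherence conditions on the design. For pairwise interactions, a fixed proportional excess of $r$ over $s$ bounds the exponent independently of $s$. Under SETH, the tradeoff $s/(r-s)$ is sharp in the sense of Corollary 1.

Several questions remain. Our constants depend on $s$, $\kappa$ and $f$, and we do not obtain their optimal form. For $r>3s/2$ the pilot fit dominates the running time, and we only know that the generic exponent lies between one and two. We also do not know whether the factor of two in case (iii) can be removed, or what the exact exponent is for a prescribed sparse interaction graph.

## Appendix A

We first prove five lemmas and then the theorems.

**Lemma A1.** *Let $R\subseteq\Sigma_1\times\dots\times\Sigma_s$ be finite, and suppose that every nonempty $A\subseteq R$ satisfies (3). If $p_j:\Sigma_j\to[0,1]$ have sums at most one, then*

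$$\sum_{x\in R}\prod_{j=1}^sp_j(x_j)^\theta\le1 .$$

**Proof.** Let $\mu$ be a probability distribution on $R$, with marginals $\mu_j$, and let $\mathrm{Ent}$ denote Shannon entropy. Integration by parts and Frullani's formula give, for $0<q\le1$,

$$\int_0^\infty\frac{(1-e^{-qw})-q(1-e^{-w})}{w^2}\,dw=q\int_0^\infty\frac{e^{-qw}-e^{-w}}{w}\,dw=q\log\frac1q .$$

Let $A(w)$ be the set of distinct points in a sample from $\mu$ whose size is Poisson with mean $w$. Summing the identity over the atoms of $\mu$ yields

$$\mathrm{Ent}(\mu)=\int_0^\infty\mathrm E\big(|A(w)|-1\big)_+\frac{dw}{w^2}.$$

The same formula holds for $\mu_j$ with the projection $A(w)_j$. Hence (3) implies $\mathrm{Ent}(\mu)\le\theta\sum_j\mathrm{Ent}(\mu_j)$.

Let $Z$ be the sum in the statement, which we may assume positive, and take $\mu(x)=Z^{-1}\prod_jp_j(x_j)^\theta$. By Gibbs' inequality,

$$\mathrm{Ent}(\mu)=\log Z+\theta\sum_j\mathrm E_\mu\log\frac1{p_j(x_j)}\ge\log Z+\theta\sum_j\mathrm{Ent}(\mu_j).$$

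Therefore $Z\le1$. □

**Lemma A2.** *Let $f$ be $\theta$-regular, $\mathcal X=[-b,b]^s$ and $0<\eta\le1$. There is $\delta_0>0$ such that, for every tolerance $\delta\le\delta_0$ and every $x^*\in\mathcal X$, some chart covers $\{x\in\mathcal X:\|F(x)-F(x^*)\|\le4\delta\}$.*

**Proof.** Fix $y\in F(\mathcal X)$, and let $A$ be the finite set $\{x\in\mathcal X:F(x)=y\}$. For each $j$, put the elements of $A_j$ in the interiors of disjoint half-open intervals, one for each element, with dyadic endpoints and length at most $\eta$. Every point of $A$ then determines a box. Two boxes share their $j$th side exactly when the two points share their $j$th coordinate. So the boxes form a chart for all small $\delta$.

The part of $\mathcal X$ outside the interiors of these boxes is compact. Hence there is $e_y>0$ such that $\|F(x)-y\|\ge2e_y$ on it. Finitely many open balls with centers $y$ and radii $e_y$ cover $F(\mathcal X)$. Choose a power $\delta_0$ of $1/2$ such that $4\delta_0\le e_y$ for these centers and all endpoints of their charts lie in $\delta_0\mathbb Z$.

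If $F(x^*)$ lies in the ball around $y$ and $\|F(x)-F(x^*)\|\le4\delta$, then $\|F(x)-y\|<2e_y$. Thus the chart of $y$ covers $x$. □

**Lemma A3.** *Let $r>s$, and let $Q:\mathbb R^s\to\mathbb R^r$ be a polynomial map. For almost every $r\times s$ matrix $B$, every nonempty finite set $A$ on which $Bx+Q(x)$ is constant satisfies:*

*(a) $(r-s)(|A|-1)\le s$;*

*(b) $\sum_j|A_j|\ge r(|A|-1)$, if $A$ is affinely independent.*

**Proof.** The field $\Bbbk$ generated by the coefficients of $Q$ is countable. So, for almost every $B$, the entries of $B$ are algebraically independent over $\Bbbk$. Fix such a $B$.

In characteristic zero, a derivation can be prescribed freely on a transcendence basis and extends to algebraic extensions. Thus for every real $r\times s$ matrix $\dot B$ there is a derivation $D:\mathbb R\to\mathbb R$ that vanishes on $\Bbbk$ and satisfies $DB=\dot B$ entrywise.

Write $A=\{x^1,\dots,x^K\}$, with $Bx^i+Q(x^i)=y$. Let $\Gamma_i$ be the Jacobian of $Bx+Q(x)$ at $x^i$. Applying $D$ gives

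$$\dot Bx^i=Dy-\Gamma_i\,Dx^i,\qquad i=1,\dots,K. \tag{A1}$$

Let $\mathcal T\subseteq(\mathbb R^r)^K$ be the space of tuples $(w-\Gamma_i\xi^i)_{i\le K}$, where $w\in\mathbb R^r$, $\xi^i\in\mathbb R^s$, and $\xi^i_j=\xi^{i'}_j$ whenever $x^i_j=x^{i'}_j$. Then $\dim\mathcal T\le r+\sum_j|A_j|$.

The space $\mathcal T$ contains the constant tuples. By (A1), it therefore contains $(g(x^i))_{i\le K}$ for every affine map $g:\mathbb R^s\to\mathbb R^r$. If $A$ is affinely independent, these tuples fill $(\mathbb R^r)^K$. This proves (b).

For (a), define

$$\Lambda=\Big\{(\ell_1,\dots,\ell_K)\in(\mathbb R^r)^K:\ \sum_i\ell_i=0,\ \ \Gamma_i^\top\ell_i=0\text{ for all }i\Big\}.$$

Every element of $\Lambda$ is orthogonal to $\mathcal T$. So $\sum_i\ell_i^\top\dot Bx^i=0$ for all $\dot B$, which means that $\sum_ix^i_j\ell_i=0$ for all $j$. It follows that $(x^i_j\ell_i)_i\in\Lambda$. By iteration, $(P(x^i)\ell_i)_i\in\Lambda$ for every real polynomial $P$.

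Take $P$ equal to one at a chosen $x^i$ and zero at the other points. The zero-sum condition then gives $\ell_i=0$. Thus $\Lambda=\{0\}$. Since $\Lambda$ is defined by $r+Ks$ linear equations in $Kr$ unknowns, $Kr\le r+Ks$, which is (a). □

For $T\subseteq\{1,\dots,s\}$, a **switch on $T$** is a pair $z,v\in\mathbb R^s$ such that $v$ has support exactly $T$ and, for $\sigma\in\{-1,1\}^s$,

$$F(z+\sigma\circ v)=F(z+v)\iff\sigma\text{ is constant on }T .$$

Here $\circ$ denotes the entrywise product.

**Lemma A4.** *Let $f$ have coefficients in the space $H$ of Theorem 3. Let $P\subseteq\{1,\dots,s\}$ and $2\le c\le|P|$. If $f$ has a switch on every $c$-element subset of $P$, then both conclusions of Theorem 3 hold with $|P|/c$ in place of $s/c$.*

**Proof.** Suppose that $f$ can be selected in time $O(d^\rho)$, $\rho\ge1$, for all $b$ and $\kappa$. Consider a system of Boolean constraints of bounded arity in $p$ variables. Assume that it has at most one solution and that each variable occurs in at most $c$ constraints. We show that its satisfiability can be decided in time

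$$2^{\{\rho c/|P|+o(1)\}p}. \tag{A2}$$

*The covariates.* Give each constraint an independent uniform owner in $P$. For each Boolean variable $\nu$, enlarge the set of owners of its constraints, uniformly at random, to a $c$-element set $T(\nu)\subseteq P$. Put $V_j=\{\nu:j\in T(\nu)\}$.

By symmetry, $\mathrm E|V_j|=cp/|P|$ for $j\in P$. The sets $T(\nu)$ and $T(\nu')$ are independent unless $\nu$ and $\nu'$ share a constraint, so $\mathrm{Var}|V_j|=O(p)$. With probability tending to one, all $V_j$ therefore have size at most $p'=\lceil cp/|P|+p^{2/3}\rceil$. We reject if this fails.

For $j=1,\dots,s$, group $j$ has one covariate $(j,\mathbf a)$ for each assignment $\mathbf a\in\{0,1\}^{V_j}$ that satisfies the constraints owned by $j$. We add identically zero covariates until $d=s2^{p'}$.

*The distribution.* Let $(z^T,v^T)$ be the switch on $T$. Draw $U$ uniformly and $\varepsilon$ standard normal, independently of each other and of the choices below. Then generate one of two types of observation, each with probability $1/2$.

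- Type 1. Draw $\xi$ uniformly from $\{-1,1\}^s$. Set $X_{(j,\mathbf a)}=\xi_j$ and $Y=f(\xi,U)+\varepsilon$.
- Type 2. Draw a uniform $c$-element set $T\subseteq P$, and a uniform subset $E$ of $\{\nu:T(\nu)=T\}$. Set $Y=f(z^T+v^T,U)+\varepsilon$. Set $X_{(j,\mathbf a)}=z^T_j$ for $j\notin T$, and

$$X_{(j,\mathbf a)}=z^T_j+(-1)^{\sum_{\nu\in E}\mathbf a(\nu)}\,v^T_j\qquad\text{for }j\in T.$$

Sampling does not require knowledge of a solution. If a solution exists, let $\mathcal M$ consist of its restrictions to $V_1,\dots,V_s$. In every Type 2 observation these restrictions give the same sign for all $j\in T$, so (2) holds. Conditions C1–C3 hold with a constant $b$ that depends only on $f$ and its switches.

*Condition C4.* Let $\alpha_{\min}$ be the smallest norm of a nonzero coefficient of $f$. Let $g$ involve at most $s$ covariates and omit a term of $\mathcal S$.

Suppose first that $g$ uses no covariate from some group $j$. On Type 1 observations it does not depend on $\xi_j$. The monomials $\xi^a$ are orthonormal and some term of $f$ contains $j$, so $\mathrm E(g-f^\circ)^2\ge\alpha_{\min}^2/2$.

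Otherwise $g$ uses exactly one covariate $(j,\mathbf a_j)$ from each group. Index its coefficients by subsets of $\{1,\dots,s\}$, and put $e^2=\sum_a\|g_a-\alpha_a\|^2$. Type 1 observations give $\mathrm E(g-f^\circ)^2\ge e^2/2$. If the covariates of $g$ form $\mathcal M$, then $e\ge\alpha_{\min}$, because a term is omitted.

If they do not form $\mathcal M$, two of the $\mathbf a_j$ disagree at some variable $\nu$. Indeed, consistent assignments would combine into a second solution. With probability at least $q_0=\{4\binom{|P|}c\}^{-1}$, an observation has Type 2, has $T=T(\nu)$, and gives these two assignments opposite signs. The covariates of $g$ then form a point $x=z^T+\sigma\circ v^T$ with $\sigma$ not constant on $T$.

There are finitely many such points. At each of them,

$$\|F(x)-F(z^T+v^T)\|\ge e_0,\qquad\|g(x,\cdot)-F(x)\|\le C_0e,$$

with positive constants $e_0,C_0$ that do not depend on $p$. Therefore

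$$\mathrm E(g-f^\circ)^2\ge\max\big\{e^2/2,\ q_0(e_0-C_0e)_+^2\big\}.$$

The right side is bounded away from zero uniformly in $e$. So C4 holds with $\kappa$ independent of $p$.

*Running the procedure.* The sampler uses finitely many real constants: the coordinates of the points $z^T\pm v^T$, and the coordinates of the mean curves in the basis of $H$. Their number does not depend on $p$. The former are needed to as many digits as the procedure reads. The latter are needed to $O(\log n)$ digits, since shifting a unit-variance normal distribution by $w$ changes it by $O(|w|)$ in total variation.

Thus $o(p)$ bits suffice to simulate the truncated sample within total variation $o(1)$, in time $d^{1+o(1)}$. We try all values of these bits and run the procedure, with a time limit, for each. We accept only if some output combines into a solution of the system. An unsatisfiable system is never accepted, and a satisfiable one is accepted with probability at least $2/3-o(1)$. This proves (A2).

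*Applying the hypotheses.* We use two published results.

- Calabro et al. [25] showed that ETH and SETH remain true for formulas promised to have at most one solution.
- By the sparsification lemma [24,26], for all $k$ and $\tau'>0$ there is $D_0(k,\tau')$ with the following property. Every $k$-CNF can be written, in time $2^{\tau'p}\mathrm{poly}(p)$, as a disjunction of at most $2^{\tau'p}$ $k$-CNFs on the same variables, in which each variable occurs at most $D_0(k,\tau')$ times. Each of these inherits the promise.

Under SETH, choose $k$ so that the promise problem cannot be solved in time $O(2^{(1-\tau/3)p})$, and put $c_0(\tau)=D_0(k,\tau/3)$. If $c\ge c_0(\tau)$ and $\rho\le(1-\tau)|P|/c$, then (A2) solves it in time $2^{\{1-2\tau/3+o(1)\}p}$. This is a contradiction.

Under ETH, choose $\gamma'>0$ so that the promise problem for $k=3$ cannot be solved in time $O(2^{\gamma'p})$. Sparsify with $\tau'=\gamma'/3$, and write $D_0=D_0(3,\gamma'/3)$. Replace each occurrence of a variable by a separate copy, and add one constraint per original variable stating that its copies are equal. There are now at most $D_0p$ variables, each in at most two constraints. If $\rho\le\gamma|P|/c$ with $\gamma=\gamma'/(3D_0)$, the total time is $2^{\{2\gamma'/3+o(1)\}p}$. This is again a contradiction. □

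**Lemma A5.** *In each case of Theorem 3, $f$ has a switch on every $c$-element subset of $\{1,\dots,s\}$.*

**Proof.** In a basis of $H$, write $F(x)=Bx+Q(x)$, where $Q(x)=\Phi\,(x_jx_k)_{j<k}$. Put $w(v,z)=(v_jz_k+v_kz_j)_{j<k}$. Then $F(z+v)=F(z-v)$ is equivalent to

$$Bv+\Phi w(v,z)=0. \tag{A3}$$

If $v$ has at least three nonzero entries, the linear map $z\mapsto w(v,z)$ is injective. To see this, suppose $w(v,z)=0$. On the support of $v$, the ratios $z_j/v_j$ have all pairwise sums zero, so they vanish. The remaining equations force $z_k=0$ off the support.

We first solve (A3) with $v$ supported exactly on a given $c$-element set $T$. There are finitely many such sets, so their exceptional null sets can be combined.

*Case (i), $r\le s$.* Let $v$ be the indicator vector of $T$. For almost every $\Phi$, the map $z\mapsto\Phi w(v,z)$ is onto $\mathbb R^r$. So (A3) has a solution.

*Case (i), $r>s$.* Choose $B$ so that the matrix $B'$ of its last $r-s$ rows has all maximal minors nonzero. Since $c\ge r-s+1$, for each $T$ there is a $v$ with support exactly $T$ and $B'v=0$. Choose $\Phi$ with its last $r-s$ rows zero and its first $s$ rows generic. For every $T$, the first $s$ equations of (A3) then form a nonsingular linear system in $z$.

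At the resulting solution, the derivative of the left side of (A3) with respect to $(v_T,z)$ is onto $\mathbb R^r$. Indeed, $v_T$ controls the last $r-s$ coordinates, and $z$ controls the first $s$ without changing the others. By the implicit function theorem, solutions with support $T$ persist, for all $T$, on an open neighborhood of $(B,\Phi)$ in $\mathcal F$. This is the open set in case (i).

*Cases (ii) and (iii).* Let

$$V=\Big\{v\in\mathbb R^T:\sum_{j\in T}v_j=\sum_{j\in T}jv_j=0\Big\},\qquad l=\dim V=c-2 .$$

Every nonzero $v\in V$ has at least three nonzero entries, and no coordinate in $T$ vanishes identically on $V$. Consider the bilinear map

$$\Psi:V\times\mathbb R^{s+1}\to\mathbb R^r,\qquad\Psi\big(v,(z_0,z)\big)=z_0Bv+\Phi w(v,z).$$

We use two classical restrictions; see also [29, Chapter 12]. Suppose that $r>s$ and that a bilinear map $\mathbb R^l\times\mathbb R^{s+1}\to\mathbb R^r$ vanishes only when one of its arguments is zero. Then:

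- if $l>r-s$, the number $\binom rs$ is even (Hopf [27]);
- $2^{\lfloor(l-1)/2\rfloor}$ divides $2^{r-s-1}\binom rs$ (by the method of Atiyah [28]).

For the second statement, such a map gives $s+1$ independent sections of $r$ copies of the tautological line bundle $\xi$ on $\mathbb{RP}^{l-1}$. The operation $\gamma^{r-s}$ in real K-theory therefore annihilates $r(\xi-1)$. Its value is $\pm2^{r-s-1}\binom rs(\xi-1)$, and the order of $\xi-1$ is divisible by $2^{\lfloor(l-1)/2\rfloor}$.

In case (ii), $l=r-s+1$, and the first restriction fails. In case (iii), the second would make $2^{\lfloor\log_2r\rfloor+1}$ divide $\binom rs$. This is impossible, because a prime power dividing $\binom rs$ is at most $r$. So in both cases $\Psi$ has a zero on the product $\mathcal P$ of the two unit spheres.

On $\mathcal P$, the vector $(z_0v,w(v,z))$ never vanishes. Hence $\Psi$ is a submersion as a function of $(B,\Phi)$. By the parametric transversality theorem, for almost every $(B,\Phi)$, zero is a regular value of $\Psi$ on $\mathcal P$ and on each of its hypersurfaces $\{z_0=0\}$ and $\{v_j=0\}$, $j\in T$. The zero set is then a nonempty manifold that meets these hypersurfaces in manifolds of smaller dimension. It therefore has a point outside all of them. Dividing $z$ by $z_0$ at this point solves (A3).

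*Mixed signs.* It remains to show that $F(z+\sigma\circ v)\ne F(z+v)$ when $\sigma$ is not constant on $T$.

If $r>s$, equality would place the affinely independent points $z+v$, $z-v$ and $z+\sigma\circ v$ in one level set. Each coordinate takes at most two values on these points. For almost every $(B,\Phi)$, Lemma A3(b) would then give $2s\ge2r$, a contradiction.

If $r\le s$, the vector $v$ was fixed in advance. So, for almost every $\Phi$, we have $Q(\sigma\circ v)\ne Q(v)$ for all such $\sigma$. Then $F(z+q\,\sigma\circ v)-F(z+qv)$ is a nonzero polynomial in the scalar $q$. Replace $v$ by $qv$, where $q\ne0$ avoids the finitely many roots. This preserves (A3). □

**Proof of Theorem 1.** Below, $C_1$ is a sufficiently large constant depending only on $s,m,b$.

*Separation of covariates.* Let $j\in\mathcal M$ and $k\notin\mathcal M$. Replacing $X_j$ by $X_k$ in $f^\circ$ removes a term of $\mathcal S$ and changes the value by at most $b^m|X_k-X_j|$. Put $\eta=(\kappa/2)^{1/2}b^{-m}$. By C4, $\mathrm E(X_k-X_j)^2\ge2\eta^2$, and so

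$$P(|X_k-X_j|>\eta)\ge q:=\eta^2/(4b^2).$$

Take $t=\lceil4q^{-2}\log d\rceil$. By Hoeffding's inequality, with probability at least $1-s/d$, the $t$ search observations satisfy

$$\#\{i:|X_{ik}-X_{ij}|>\eta\}>qt/2\qquad\text{for all }j\in\mathcal M,\ k\notin\mathcal M. \tag{A4}$$

Choose $\zeta\in(0,q/2]$ so small that $\sum_{l\le\zeta t}\binom tl=O(d^{\tau/2})$. Put $\lambda=\kappa2^{-s-1}$, take $\delta_0$ from Lemma A2, and fix $\delta\le\delta_0$.

*The pilot fit.* The set $\mathcal K$ is the convex hull of the functions $b\,x^a\chi(u)$, where $\chi$ equals $1$ or $-1$ on each subinterval. There are at most $2^N(d+1)^m$ of these functions, and they are uniformly bounded. Apply the sub-Gaussian tail bound and a union bound to the averages of $(\varphi-f^\circ)(\varphi'-f^\circ)$ and $\varepsilon(\varphi-f^\circ)$, as $\varphi,\varphi'$ range over them. Taking convex combinations shows that, with probability at least $1-1/d$,

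$$\sup_{g\in\mathcal K}\big|\mathrm{RSS}(g)-\mathrm{RSS}(f^\circ)-\mathrm E(g-f^\circ)^2\big|\le\omega:=C_1\sqrt{\frac{N+\log d}{n_1}}. \tag{A5}$$

On each subinterval, replace $\alpha_a$ by its value at the left endpoint, rounded toward zero to $N^{-1}\mathbb Z$. This gives a polynomial $G^*\in\mathcal G$ with no additional terms and with $|G^*-f|\le C_1/N$ on $[-b,b]^s\times[0,1]$.

After $N$ iterations, the Frank–Wolfe optimization error for a convex function with curvature constant $C$ is at most $2C/(N+2)$ [23, Theorem 1]. Here $C\le8b^{2m+2}$. On (A5), with the pilot sample held fixed, it follows that

$$\mathrm E(\hat f-f^\circ)^2\le e_1:=C_1^2/N^2+C_1/N+2\omega .$$

Let $x_i^*=(X_{ij_1},\dots,X_{ij_s})$, and call a search observation *good* if $\|\hat y_i-F(x_i^*)\|\le\delta/2$. Condition C3 gives $\mathrm E\|\hat y_i-F(x_i^*)\|^2\le be_1$. Choose $N$, and then $n_1=\lceil C_2\log d\rceil$, so that

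$$4be_1/\delta^2\le\zeta/2,\qquad C_1/N\le\delta,\qquad C_1^2/N^2+2\omega<\lambda/2 .$$

By Markov's and Hoeffding's inequalities, at most $\zeta t$ observations fail to be good, with conditional probability at least $1-e^{-\zeta^2t/2}$. Assume that this event, (A4) and (A5) all hold.

*The search records $\mathcal M$.* Consider $G=G^*$, and let $I$ be the set of good observations. For $i\in I$,

$$x_i^*\in Z_i(G^*)\subseteq\{x\in[-b,b]^s:\|F(x)-F(x_i^*)\|\le4\delta\}.$$

By Lemma A2, Step (2) finds a chart for $i$, and one of its boxes contains $x_i^*$. Following these boxes leads to a node at the last level with $j_l\in L_l$ for every $l$. Any $k\in L_l$ satisfies $|X_{ik}-X_{ij_l}|\le\eta$ for all $i\in I$. Since $\zeta\le q/2$, (A4) forces $k\in\mathcal M$. The union of the lists is therefore $\mathcal M$.

*Step (4) selects $\mathcal S$.* All competitors belong to $\mathcal K$. Subtract $\mathrm{RSS}(f^\circ)$ from the criterion and apply (A5).

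- The polynomial $G^*$, placed on $\mathcal M$, scores at most $C_1^2/N^2+\omega+\lambda|\mathcal S|$.
- A competitor that omits a term of $\mathcal S$ scores at least $\kappa-\omega$.
- A competitor whose terms strictly contain $\mathcal S$ scores at least $\lambda(|\mathcal S|+1)-\omega$.

Since $\lambda|\mathcal S|\le\kappa/2$, the last two bounds exceed the first. Hence $\widehat{\mathcal S}=\mathcal S$.

*Running time.* Give each node the weight $\prod_j|L_j|^\theta$, which is at least one. Apply Lemma A1 to the current chart, with $p_j(J)$ equal to the fraction of $k\in L_j$ for which $X_{ik}\in J$. The total weight of the children is then at most the weight of their parent. The root has weight $d^{s\theta}$, so every level has at most $d^{s\theta}$ nodes. This holds for all $G$ and $I$, whatever the data.

For each $j$, arrange the covariates in a prefix tree according to the sequence of $j$th sides into which they fall, and store the list sizes. This takes $O(td)$ operations. A search node consists of $s$ pointers into these trees, and its children are found in $O(1)$ operations. Scoring a recorded set takes $O(n_1)$ operations. There are $O(d^{\tau/2})$ pairs $(G,I)$.

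Step (1) takes $O(n_1d^m)$ operations. Step (2) decides $O(t)$ semialgebraic statements of constant size. The total time is $O(d^{\max\{m,s\theta\}+\tau})$.

Finally, suppose that the data are rounded down to a number of binary digits that tends to infinity and is $o(\log d)$. For large $d$, this does not affect membership in the sides of a chart. It changes the curves $\hat y_i$ and the values of RSS by $o_p(1)$, uniformly, and the inequalities above leave room for this. □

**Proof of Theorem 2.** Project $F(x)$ orthogonally onto $H$ and take coordinates. The result is $Bx+Q(x)$, where the columns of $B$ represent $\beta_1,\dots,\beta_s$ and $Q$ depends only on $f_0$. Every level set of $F$ lies in a level set of this map. For almost every $B$, Lemma A3(a) shows that these sets are finite.

Let $A$ be a subset of a level set with $|A|\ge2$. If $A$ contains three points that are not collinear, apply Lemma A3(b) to those points and Lemma A3(a) to $A$. This gives

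$$\sum_j(|A_j|-1)\ge2r-s>s\ge(r-s)(|A|-1).$$

Otherwise $A$ lies on a line. By Lemma A3(b), two of its points differ in at least $r-s$ coordinates. Each of these coordinates is injective on the line, so again $\sum_j(|A_j|-1)\ge(r-s)(|A|-1)$.

Thus (3) holds with $\theta=1/(r-s)$. The running time follows from Theorem 1. □

**Proof of Theorem 3.** Apply Lemma A4 with $P=\{1,\dots,s\}$ to the switches of Lemma A5. The distribution constructed in Lemma A4 has the stated independence properties. □

For Model 3, take $P=\{2,\dots,s\}$ and $c=2$. For distinct $j,k\in P$, let $z$ be the first unit vector and $v$ the difference of the $j$th and $k$th unit vectors. Then $F(z+\sigma\circ v)=\beta+\sigma_j-\sigma_k$, so $(z,v)$ is a switch on $\{j,k\}$. Lemma A4 gives the bound stated in Section 4.
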